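# The Optimal Exponent of the Local Actuator Gain Margin of Scale-free Linear Protocols Is 3/4 for Polynomially Unstable Single-input Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large an error in the actuator gains a scale-free linear synchronization protocol can tolerate on weighted directed networks of $N$ agents. The errors are constant, differ between agents, and are unknown to the protocol. The agents have one saturated input, are stabilizable and detectable, and have no eigenvalue in the open right half plane. If they have a nontrivial Jordan block on the imaginary axis, the margin for local asymptotic stability of every such protocol is $O(N^{-3/4})$ along an infinite sequence of sizes. We construct a protocol whose margin is of order $N^{-3/4}$ for all $N$. It uses observer gains with quadratic irrational ratios. For double integrators, the protocols of Liu, Nojavanzadeh, Saberi and Stoorvogel have margin $O(N^{-2})$, whereas the new protocol even synchronizes globally under errors of order $1/N$ acting before the saturation.

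**Key Words:** Multi-agent systems, Scale-free protocols, Input saturation, Gain margin

## 1 Introduction

A protocol for a multi-agent system (MAS) is scale-free if it is designed from the agent model alone and works on every network. Liu, Nojavanzadeh, Saberi and Stoorvogel [1] gave scale-free linear observer-based protocols for global regulated state synchronization under input saturation. They treat neutrally stable agents, double integrators and a mixed class. Discrete-time double integrators are treated in [2].

The protocols of [1] have infinite gain margin, in the sense that the feedback may be multiplied by any $\rho>0$. Their observers are fed the resulting input, so they know this gain. A calibration error in an actuator is a gain that they do not know. Already for a single system, an observer can destroy the margin against such an error [3].

In networks, the margin also depends on size. Conventional second-order consensus becomes unstable on long directed rings [4, 5]. The serial consensus of Hansson and Tegling [6] avoids this for integrator chains by making the closed loop a cascade of first-order consensus systems. They also prove small-gain robustness results, which to our knowledge are uniform in $N$ only for undirected graphs. Hao and Barooah [7] study how heterogeneity affects decay rates in chains. These works analyze particular control laws.

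Here we optimize over all scale-free linear protocols of the type considered in [1], of any order. The results, for single-input agents satisfying Assumption 1 below, are as follows.

- If the agents are not neutrally stable, every protocol has local gain margin $O(N^{-2/3})$, and $O(N^{-3/4})$ for infinitely many $N$ (Theorem 1).
- For the same agents, a modification of the design in [1] has local margin $\Theta(N^{-3/4})$. For neutrally stable agents its margin is bounded away from zero. On the classes of [1], it retains global synchronization with exact actuators for every $\rho>0$ (Theorem 2).
- For double integrators, it synchronizes globally under gain errors of order $1/N$ (Theorem 3). The protocols of [1] lose even local stability under errors of order $1/N^2$ (Theorem 4).

The instability in Theorem 1 is a resonance between two waves of opposite signature, as in Krein's theory of parametric resonance [8]. The slow modes of our protocol have the cascade structure of [6], and we choose their speeds to make this resonance difficult.

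The main tool is Lemma 1. The Dmitriev–Dynkin sector bound [9] says that an oscillation of an $N$-state Markov chain has relative damping at least of order $1/N$. The lemma shows that two overlapping oscillations with our frequency ratios need damping at least of order $N^{-3/4}$. To our knowledge, this lemma and the exponent $3/4$ are new.

### Notations and definitions

A *network* consists of weights $a_{ij}\ge0$ and root indicators $\iota_i\in\{0,1\}$ such that every agent is reachable from a root. Agent $i$ *listens to* agent $j$ if $a_{ij}>0$. The expanded Laplacian is given by
$$(\bar Lf)_i=\sum_j a_{ij}(f_i-f_j)+\iota_if_i .$$
It is a nonsingular M-matrix, so its eigenvalues have positive real parts and $\bar L^{-1}$ is entrywise nonnegative.

We omit Kronecker products with identity matrices, and write $\mathrm i=\sqrt{-1}$. Constants in $\lesssim$, $O(\cdot)$ and $\Theta(\cdot)$ may depend on the agent model and the protocol, but never on the network.

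## 2 Problem Formulation

Consider agents
$$\dot x_i=Ax_i+B\sigma(k_iu_i),\qquad y_i=Cx_i, \tag{1}$$
where $\sigma(u)=\operatorname{sgn}(u)\min(1,|u|)$ and the constants $k_i$ are unknown. The model of [1] has $k_i=1$. The exosystem is $\dot x_r=Ax_r$, and $\tilde x_i=x_i-x_r$.

**Assumption 1.** The input is scalar, $(A,B)$ is stabilizable, $(A,C)$ is detectable, and all eigenvalues of $A$ lie in the closed left half plane.

The agent is *neutrally stable* if its imaginary-axis eigenvalues are semisimple, and *polynomially unstable* otherwise.

Agent $i$ receives $\bar\zeta_i=C(\bar L\tilde x)_i$ and $\hat\zeta_i=\sum_ja_{ij}(\xi_i-\xi_j)$. A *linear protocol* has the form
$$
\begin{aligned}
\dot x_{c,i}&=(A_c+\iota_iA_c')x_{c,i}+(B_c+\iota_iB_c')\sigma(u_i)+C_c\bar\zeta_i+D_c\hat\zeta_i,\\
u_i&=F_cx_{c,i},\qquad \xi_i=H_cx_{c,i}+J_c\sigma(u_i).
\end{aligned}\tag{2}
$$
This includes the form in [1, Problem 1] and all six protocols of [1].

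**Definition 1.** A linear protocol is *admissible* if, when all $k_i=1$, the equilibrium $(\tilde x,x_c)=0$ is asymptotically stable on every network. Its *local gain margin* $\delta^*(N)$ is the supremum of the $\delta\in[0,1]$ for which this equilibrium is asymptotically stable on every network with at most $N$ agents whenever all $|k_i-1|\le\delta$.

**Problem 1.** Find the smallest $\gamma\ge0$ for which some admissible protocol satisfies $\inf_NN^\gamma\delta^*(N)>0$.

**Remark 1.** The closed loop is linear near the origin, so Definition 1 asks that a matrix be Hurwitz. The margin is therefore unchanged if $\sigma(k_iu_i)$ is replaced by $k_i\sigma(u_i)$. An upper bound on $\delta^*(N)$ also bounds the margin for global asymptotic stability.

Throughout, $\Delta=\operatorname{diag}(k_i-1)$.

## 3 MAS with Polynomially Unstable Agents: Upper Bound

The following theorem applies to every admissible protocol.

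**Theorem 1.** *Let the agents satisfy Assumption 1 and be polynomially unstable. For each admissible protocol there is a constant $\gamma_1$ such that*
$$\delta^*(N)\le\gamma_1N^{-2/3}\ \text{ for all }N,\qquad \delta^*(N)\le\gamma_1N^{-3/4}\ \text{ for infinitely many }N.$$

*Proof of Theorem 1.* **Step 1: test networks.** We use one root, which listens to no agent and has $k_i=1$. The subspace on which its error and protocol state vanish is invariant. Let $L$ be the submatrix of $\bar L$ belonging to the other agents, and restrict $\Delta$ to them. Put
$$A_c(\lambda)=A_c+B_cF_c+\lambda D_c(H_c+J_cF_c).$$
Since $B$ is a column,
$$\det\begin{pmatrix}sI-A&-kBF_c\\-\lambda C_cC&sI-A_c(\lambda)\end{pmatrix}=P(s,\lambda)+(k-1)R(s,\lambda)$$
for polynomials $P$ and $R$, with $P$ monic in $s$. Setting $\lambda=0$, and then $k=0$, gives
$$R(s,0)=0,\qquad P-R=\det(sI-A)\det(sI-A_c(\lambda)). \tag{3}$$
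The function $T=R/P$ is the nominal transfer function from an additive input disturbance to $-u$. Hence the characteristic polynomial of the linearization on our subspace is
$$\det P(s,L)\,\det(I+T(s,L)\Delta).$$

Consider a ring of $M\ge3$ agents, each listening to its predecessor with weight $w\ge0$ and to the root with weight $\epsilon>0$. Then $L$ has the eigenvalues $\epsilon+w(1-e^{\pm2\pi\mathrm i/M})$. As the weights vary, these fill the sector
$$|\arg\lambda|<\pi/2-\pi/M. \tag{4}$$
Admissibility therefore gives $P(s,\lambda)\ne0$ whenever $\operatorname{Re}s\ge0$ and $\operatorname{Re}\lambda>0$.

**Step 2: small weights.** Let $\mu$ be a multiple eigenvalue of $A$ on the imaginary axis. Let $n_0\ge2$ be the multiplicity of $z=0$ as a root of $P(\mu+z,0)$.

None of the $n_0$ small roots of $P(\mu+z,\lambda)$ vanishes identically. Each thus has a Puiseux expansion $z=-c\lambda^a(1+o(1))$, with $c\ne0$ and rational $a>0$. Stability requires
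$$\operatorname{Re}(ce^{\mathrm ia\vartheta})\ge0\quad\text{for all }\vartheta\in(-\pi/2,\pi/2)+2\pi\mathbb Z .$$
If $a$ is not an integer, the distinct values obtained by shifting $\vartheta$ by multiples of $2\pi$ sum to zero. Their real parts would then vanish on an interval, which is impossible. An integer $a\ge2$ is also impossible. So $a=1$ and $c>0$.

By Weierstrass preparation, the lowest homogeneous part of $P(\mu+z,\lambda)$ is therefore
$$P_0(z,\lambda)=\text{const}\cdot\prod_{j=1}^{n_0}(z+c_j\lambda),\qquad c_j>0 .$$
Since $R(\mu,\lambda)=P(\mu,\lambda)$, the lowest homogeneous part $R_0$ of $R(\mu+z,\lambda)$ has degree $n_0-q$ for some $q\ge0$. Write
$$T_0(z,\lambda)=R_0/P_0=\lambda^{-q}\varphi(z/\lambda).$$
By (3), $\lambda$ divides $R_0$. Also by (3), $z^2$ divides $R_0$ if $q>0$, and divides $P_0-R_0$ if $q=0$. Consequently,
$$\varphi\ne0\text{ is strictly proper, its poles are negative real, and }\varphi'(0)=0. \tag{5}$$

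As $\tau\downarrow0$, we have $\tau^qT(\mu+\tau z,\tau L)\to T_0(z,L)$ locally uniformly in $\operatorname{Re}z>0$. Apply Hurwitz's theorem to the network $\tau L$ with errors $\tau^q\Delta$. For a test network with $N$ agents, it gives
$$\det(I+T_0(z,L)\Delta)=0\text{ for some }\operatorname{Re}z>0\quad\Longrightarrow\quad\delta^*(N)\le\max_i|\Delta_{ii}|. \tag{6}$$
The limiting determinant is not identically zero, because it tends to $1$ as $z\to\infty$.

**Step 3: a multiple pole or a nonreal residue.** Suppose that $\mathrm i^{-q}\varphi(x)\sim r/(x+c)^\ell$ at some pole, where $\ell\ge2$ or $r\notin\mathbb R$. For a suitable sign, $1\pm r/w^\ell$ has a zero $w_0$ with $\operatorname{Im}w_0<0$. Fix $\Lambda>c/|\operatorname{Im}w_0|$.

By (4), a ring of $M\ge5$ agents can have the eigenvalue $\lambda=\mathrm ie^{-\mathrm i\beta}$ with $\beta=2\pi/M$. Take $\Delta=\pm(\Lambda\beta)^\ell I$. As $M\to\infty$, Hurwitz's theorem shows that $1\pm(\Lambda\beta)^\ell\lambda^{-q}\varphi(x)$ has a zero $x=-c+\Lambda\beta(w_0+o(1))$. For $z=\lambda x$,
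$$\operatorname{Re}z=\beta\bigl(\Lambda|\operatorname{Im}w_0|-c+o(1)\bigr)>0 .$$
Thus $\delta^*(N)\lesssim N^{-\ell}$, which proves the theorem in this case.

**Step 4: two waves of opposite sign.** In the remaining case,
$$\mathrm i^{-q}\varphi(x)=\sum_c\frac{r_c}{x+c}$$
with distinct $c>0$ and real $r_c\ne0$. By (5), residues of both signs occur. Among the pairs $c>c'$ with $r_cr_{c'}<0$, choose one that maximizes $1/c'-1/c$. Set
$$\Omega=(1/c'-1/c)^{-1},\qquad \alpha=\Omega/c=c'/(c-c').$$

Call an integer $j$ *resonant* if $\alpha+j=\Omega/c''$ for some pole $-c''$. In that case put $\varrho_j=r_{c''}(\alpha+j)^{1-q}$. The integers $0$ and $1$ are resonant, and $\varrho_0\varrho_1<0$. Any consecutive resonant integers also satisfy $\varrho_j\varrho_{j+1}<0$. Otherwise one of $0,1$ would have the opposite sign to both, and would be at distance at least $2$ from one of them. This contradicts maximality.

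Let $X$ be the real matrix indexed by the resonant integers, with $X_{j,j\pm1}=\varrho_j$ and all other entries zero. Then $\operatorname{tr}X^2<0$, so $X$ has a conjugate pair of nonreal eigenvalues. Hence
$$\det(I+\mathrm iX/w)\ \text{ has a zero with }\operatorname{Re}w>0. \tag{7}$$

We now realize $X$ in a network. Take integers $M,m\ge3$ and $b$ such that $\alpha'=\alpha-b/m$ satisfies $|\alpha'|\le1$. The $Mm$ non-root agents are the points of $\mathbb Z^2$ modulo $(M,-b)$ and $(0,m)$. Agent $(l_1,l_2)$ listens to

- $(l_1-1,l_2)$ with weight $M/2\pi$;
- $(l_1,l_2-\operatorname{sgn}\alpha')$ with weight $|\alpha'|/\sin(2\pi/m)$;
- the root with weight $1/M$.

Its gain error is $2\kappa\cos(2\pi l_1/M)$, where $\kappa>0$. The functions
$$v_j(l_1,l_2)=\exp\Bigl(2\pi\mathrm i\Bigl[\frac{(j+b/m)l_1}{M}+\frac{l_2}{m}\Bigr]\Bigr),\qquad j\in\mathbb Z/M\mathbb Z,$$
are well defined and orthogonal. They satisfy $\Delta v_j=\kappa(v_{j-1}+v_{j+1})$ and $Lv_j=\lambda_jv_j$, where
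$$\lambda_j=\frac M{2\pi}\bigl(1-e^{-2\pi\mathrm i(j+b/m)/M}\bigr)+\mathrm i\alpha'+|\alpha'|\tan\frac\pi m+\frac1M .$$
Choose representatives with $|j+b/m|\le M/2$, and put $\theta=1/M+|\alpha'|/m$. For each fixed $j$ we have $\lambda_j=\mathrm i(\alpha+j)+O(\theta)$. Uniformly in $j$, we have $|\lambda_j|\ge2|j|/\pi-O(1)$.

Consider any sequence of these networks with $\kappa\to0$ and $\theta/\kappa\to0$. Put $z=-\mathrm i\Omega+\kappa w$, with $w$ in a compact subset of $\operatorname{Re}w>0$. For resonant $j$,
$$\kappa T_0(z,\lambda_j)\to\mathrm i\varrho_j/w .$$
For all other $j$, $\kappa T_0(z,\lambda_j)\to0$ uniformly. Indeed, $T_0(z,\lambda)=z^{-q}T_0(1,\lambda/z)$, the rational function $T_0(1,\cdot)$ is proper, and these $\lambda_j/z$ stay away from its poles $-1/c''$.

On the span of the $v_j$, the nonresonant block of $I+T_0(z,L)\Delta$ is thus $I+o(1)$ in norm. Its Schur complement converges locally uniformly to $I+\mathrm iX/w$. By (7) and Hurwitz's theorem, the hypothesis of (6) eventually holds.

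It follows that there are $\Lambda,\theta_0>0$ such that this hypothesis holds with $\kappa=\Lambda\theta$ whenever $\theta\le\theta_0$. If not, failures with $\Lambda=1,2,\dots$ and $\theta\le\Lambda^{-2}$ would form a sequence of the kind just considered. Since $\delta^*\le1$, we conclude that
$$\delta^*(Mm+1)\lesssim\frac1M+\frac{|\alpha-b/m|}{m}. \tag{8}$$

For large $N$, take $m=\lfloor N^{1/3}\rfloor$, $M=\lfloor(N-1)/m\rfloor$, and $b$ nearest to $m\alpha$. As $\delta^*$ is nonincreasing, (8) gives the first bound. By Dirichlet's theorem, infinitely many $m$ admit a $b$ with $|\alpha-b/m|\le m^{-2}$. Taking $M=m^3$ gives the second bound. ∎

**Remark 2.** If $\alpha$ is rational, (8) with a fixed $m$ gives $\delta^*(N)\lesssim1/N$. If $\alpha$ is a quadratic irrational, the denominators of its successive convergents have bounded ratios. Then (8) gives $\delta^*(N)\lesssim N^{-3/4}$ for all $N$.

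## 4 MAS with At Most Polynomially Unstable Agents: Protocol Design

We now attain the exponent of Theorem 1.

> **Protocol 1.** Choose $K$ and $F$ such that $A+BK$ and $A-FC$ are Hurwitz. Let $c_1,c_2,c_3,c_4,\ldots=1,\sqrt2,\sqrt3,\sqrt5,\ldots$ be the square roots of the squarefree positive integers.
>
> Take a Jordan basis of $A$ whose set of chains is closed under conjugation. On each block $\mu I+J$ of size $\nu$, where $J$ is the upper shift, set $A_s=\mu I$ and $\Gamma=\operatorname{diag}(c_1,\dots,c_\nu)$. In the original basis, $A_s$ and $\Gamma$ are real.
>
> The agents exchange $\xi_i=(\chi_i,\sigma(u_i))$, obtain $\hat\zeta_i=(\hat\zeta_{i1},\hat\zeta_{i2})$, and use
> $$
> \begin{aligned}
> \dot{\hat x}_i&=A\hat x_i+B\bigl(\hat\zeta_{i2}+\iota_i\sigma(u_i)\bigr)+F(\bar\zeta_i-C\hat x_i),\\
> \dot\eta_i&=(A_s-I)\eta_i+\varepsilon_i,\qquad \varepsilon_i=\hat x_i-\hat\zeta_{i1}-\iota_i\chi_i,\\
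> \dot\chi_i&=A\chi_i+B\sigma(u_i)+\psi_i,\qquad \psi_i=\Gamma(2\varepsilon_i-\eta_i),\\
> u_i&=K\chi_i .
> \end{aligned}
> $$

Replacing $\psi_i$ by $\varepsilon_i$ recovers the partial-state protocols of [1], which exchange the same signals. The matrix $\Gamma$ sets the speeds of the slow waves. The filter $\eta_i$ supplies damping at nonzero frequencies, however large the weights are.

**Theorem 2.** *Under Assumption 1, Protocol 1 is admissible and has the following properties.*

*(a) If the agents are polynomially unstable, then $\delta^*(N)=\Theta(N^{-3/4})$.*

*(b) If they are neutrally stable, then $\inf_N\delta^*(N)>0$.*

*(c) Suppose that they belong to one of the three classes of [1], and that $K$ is a feedback gain prescribed there, with any factor $\rho>0$. When all $k_i=1$, the origin is globally asymptotically stable on every network.*

With Theorem 1, this answers Problem 1. The exponent is $3/4$ for polynomially unstable agents, whatever the sizes of their Jordan blocks, and $0$ for neutrally stable agents.

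The proof uses a standard weighting. Let $p^T=\mathbf 1^T\bar L^{-1}$, which has positive entries, and set $\langle f,g\rangle=\sum_ip_if_i\bar g_i$. From now on, norms over the agents refer to this inner product. Expanding squares and using $p^T\bar L=\mathbf 1^T$ gives
$$2\operatorname{Re}\langle\bar Lf,f\rangle=\sum_{i,j}p_ia_{ij}|f_i-f_j|^2+\sum_i(p_i\iota_i+1)|f_i|^2 . \tag{9}$$

**Lemma 1.** *Let the network have at most $N$ agents, and let $Q$ be a positive multiple of $\bar L$. Let $\omega_1,\omega_2$ be two distinct numbers of the form $1/c_j$. For complex functions $f_1,f_2$ on the agents, put*
$$g_j=(Q+\mathrm i\omega_j)f_j,\qquad \mathcal D=\sum_j\operatorname{Re}\langle Qf_j,f_j\rangle,\qquad \mathcal G=\sum_j\|g_j\|^2 .$$
*Then, with constants depending only on $\omega_1$ and $\omega_2$,*
$$\|f_1\|^2+\|f_2\|^2\lesssim N\mathcal D+\mathcal G, \tag{10}$$
$$\langle|f_1|,|f_2|\rangle\lesssim N^{3/4}\mathcal D+N\mathcal G. \tag{11}$$

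*Proof of Lemma 1.* **Step 1: arithmetic.** There is $\gamma>0$ such that
$$\min_j|e^{\mathrm i\omega_j}-1|\ge\gamma,\qquad \max_j|e^{\mathrm i\omega_j\tau}-1|\ge\gamma/\tau\quad(\tau\ge1). \tag{12}$$
The first bound holds because $0<\omega_j\le1$.

For the second, write $\omega_j\tau/2\pi=n_j+\epsilon_j$, with integers $0\le n_j\le\tau$ and $|\epsilon_j|\le1/2$. Then $|e^{\mathrm i\omega_j\tau}-1|\ge4|\epsilon_j|$. The case $n_1=n_2=0$ is immediate. Otherwise $(n_1/\omega_1)^2-(n_2/\omega_2)^2$ is a nonzero integer, so
$$\Bigl|\frac{\epsilon_1}{\omega_1}-\frac{\epsilon_2}{\omega_2}\Bigr|=\Bigl|\frac{n_1}{\omega_1}-\frac{n_2}{\omega_2}\Bigr|\ge\Bigl(\frac{n_1}{\omega_1}+\frac{n_2}{\omega_2}\Bigr)^{-1}\gtrsim\frac1\tau .$$

**Step 2: a random walk.** Let $X_\tau$ be the continuous-time Markov chain with subgenerator $-Q$. When killed, it moves to an absorbing state at which all our functions vanish. Let $\mathbb E=\sum_ip_iE_i$, where $E_i$ is expectation starting from $i$. Since $p^TQ\ge0$, every function $\phi\ge0$ satisfies
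$$\mathbb E\,\phi(X_\tau)=p^Te^{-Q\tau}\phi\le p^T\phi .$$

Let $S_t$ be the sum of the squared moduli of the jumps of $f_1(X_\tau)$ and $f_2(X_\tau)$ on $[0,t]$. By (9), $\mathbb ES_t\le2t\mathcal D$. Also put
$$Z_t=\max_j\sup_{\tau\le t}\bigl|f_j(X_\tau)-e^{\mathrm i\omega_j\tau}f_j(X_0)\bigr|.$$
By Dynkin's formula, the processes
$$e^{-\mathrm i\omega_j\tau}f_j(X_\tau)-f_j(X_0)+\int_0^\tau e^{-\mathrm i\omega_js}g_j(X_s)\,ds,\qquad j=1,2,$$
are martingales. Their quadratic variations on $[0,t]$ sum to $S_t$. Doob's inequality and Cauchy–Schwarz give $\mathbb EZ_t^2\le16t\mathcal D+2t^2\mathcal G$. Hence
$$\mathbb E(Z_t^2+S_t)\lesssim t\mathcal D+t^2\mathcal G. \tag{13}$$

**Step 3: counting states on one path.** Fix a path and an integer $t\ge1$. Let $f_+$ and $f_-$ be the larger and smaller of $|f_1(X_0)|$ and $|f_2(X_0)|$.

Suppose that $Z_t\le\gamma f_+/4$. By (12), the function attaining $f_+$ changes by at least $\gamma f_+/2$ between the ends of any unit interval in $[0,t]$. If $n'$ distinct states are visited in that interval, erasing loops expresses this change as a sum of at most $n'-1$ of the actual jumps. By Cauchy–Schwarz,
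$$\text{the interval contributes at least }\ \gamma^2f_+^2/(4n')\ \text{ to }S_t. \tag{14}$$
There are at most $N+1$ states. Taking $t=1$, we obtain on every path
$$f_+^2\lesssim Z_1^2+NS_1. \tag{15}$$
Applying $\mathbb E$ proves (10).

Now suppose that $Z_t<\gamma f_-/(4t)$. If two times in $[0,t]$ differ by at least $1$, then (12) shows that some $f_j$ takes values differing by at least $\gamma f_-/t-2Z_t>0$ at those times. The chain is therefore in different states at those times.

So the intervals $[2l,2l+1]\subset[0,t]$ visit disjoint sets of states. There are at least $t/2$ such intervals, and the sizes $n_l'$ of these sets sum to at most $2N$. Thus $\sum_l1/n_l'\ge t^2/(8N)$. Together with (14), this shows that every path satisfies
$$Z_t^2+S_t\gtrsim\min\bigl(f_-^2/t^2,\ f_+^2t^2/N\bigr). \tag{16}$$

**Step 4: choosing the time.** We claim that on every path
$$f_-f_+\lesssim\sqrt N\sum_{\substack{t=1,2,4,\dots\\ t\le N^{1/4}}}(Z_t^2+S_t).$$
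If $f_-\le f_+/\sqrt N$, this follows from (15). Otherwise, choose the power of two $t$ with $t^2\le\sqrt Nf_-/f_+<4t^2$. Then $t\le N^{1/4}$, and both terms in the minimum in (16) are at least $f_-f_+/(4\sqrt N)$. This proves the claim. Applying $\mathbb E$, using (13) and summing the geometric series gives (11). ∎

*Proof of Theorem 2.* **Step 1: error dynamics.** Put
$$d_i=\sigma(k_iu_i)-\sigma(u_i),\qquad e=\tilde x-\chi,\qquad \bar e=\bar L\tilde x-\hat x .$$
Whether or not the inputs saturate,
$$
\begin{gathered}
\dot{\bar e}=(A-FC)\bar e+B\bar Ld,\qquad \dot e=Ae+Bd-\psi,\qquad \dot\eta=(A_s-I)\eta+\varepsilon,\\
\varepsilon=\bar Le-\bar e,\qquad \psi=\Gamma(2\varepsilon-\eta).
\end{gathered}\tag{17}
$$
Define
$$h(z)=\frac{z(z+1)}{2z+1}=\frac z2+\frac14-\frac1{4(2z+1)} .$$
The second expression gives $\operatorname{Re}h(z)\gtrsim\min(|z|^2,1)$ for $\operatorname{Re}z\ge0$.

In Jordan bases of $A$ and $\bar L$, the $(e,\eta)$ subsystem is block triangular. Its diagonal blocks have characteristic polynomials $(2z+1)(h(z)+c_j\lambda)$, where $z=s-\mu$ and $\mu,\lambda$ are eigenvalues of $A,\bar L$. These do not vanish for $\operatorname{Re}s\ge0$. So the state matrix of (17) is Hurwitz. Since $A+BK$ is Hurwitz, the protocol is admissible.

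**Step 2: the loop seen by the gain errors.** In Laplace transforms, $\psi=\Phi\varepsilon$ with
$$\Phi=\Gamma\bigl(2I-((s+1)I-A_s)^{-1}\bigr).$$
Also, (17) gives $(sI-A)\varepsilon=-\bar L\psi+FC\bar e$. Near the origin we therefore have $d=\Delta u$ and $u=-Td$, where
$$
\begin{gathered}
T(s,\bar L)=\tilde K(H+\bar L)^{-1}\bar L\tilde B=\tilde K\tilde B-\tilde KH(H+\bar L)^{-1}\tilde B,\\
H=(sI-A)\Phi^{-1},\quad \tilde K=-K(sI-A-BK)^{-1},\quad \tilde B=FC(sI-A+FC)^{-1}B .
\end{gathered}\tag{18}
$$

Let $\operatorname{Re}s\ge0$. On a Jordan block, $H$ is triangular, with diagonal entries $h(s-\mu)/c_j$ and bounded off-diagonal entries. By (9), $\|(a+\bar L)^{-1}\|\le1/\operatorname{Re}a$ when $\operatorname{Re}a>0$. So this block of $(H+\bar L)^{-1}$ is bounded, uniformly in the network, when $s$ stays away from $\mu$.

Fix $y_0\in(0,1]$ smaller than half the distance between any two distinct eigenvalues of $A$. Suppose that $s$ is imaginary and at distance at least $y_0$ from all imaginary-axis eigenvalues. Since $\tilde K$ and $\tilde B$ are stable and strictly proper, (18) gives
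$$\|T(s,\bar L)\|\lesssim1/(1+|s|). \tag{19}$$

Now let $\mu$ be an imaginary-axis eigenvalue, and $s=\mu+z$ with $\operatorname{Re}z\ge0$ and $0<|z|\le y_0$. By Assumption 1, $\mu$ has a single Jordan block, of size $\nu$ say. Index its coordinates by $1,\dots,\nu$. The function
$$1-K(sI-A)^{-1}B=\frac{\det(sI-A-BK)}{\det(sI-A)}$$
has a pole of order exactly $\nu$ at $z=0$, with leading term $-K_1B_\nu z^{-\nu}$. Dividing $-K(sI-A)^{-1}$ by this function yields
$$\tilde K_j=z^{\nu-j}\bigl(1/B_\nu+O(z)\bigr).$$
The components of $\tilde K$ on the other blocks are $O(z^\nu)$. From $\tilde B=B-(sI-A)(sI-A+FC)^{-1}B$ we get $\tilde B_\nu=B_\nu+O(z)$. In particular, $\tilde K\tilde B=1+O(z)$.

Let $D=\operatorname{diag}(z^{\nu-1},\dots,z,1)$. On the block of $\mu$, we have $DHD^{-1}=hW$, where $h=h(z)$ and $W=(I-J)\Gamma^{-1}$. With $\mathbf e_\nu$ the last unit vector, (18) becomes
$$I-T=(\mathbf 1^T+O(z))\,hW(hW+\bar L)^{-1}(\mathbf e_\nu+O(z))+O(z). \tag{20}$$
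The first two error terms are vectors of scalars, and the last is bounded in operator norm.

The real matrix $W$ has the distinct eigenvalues $1/c_j$, so its spectral projections $\Pi_j$ are real. Hence
$$I-T=\sum_{j=1}^\nu(r_j+O(z))\,h(h+c_j\bar L)^{-1}+O(z),\qquad r_j=\mathbf 1^T\Pi_j\mathbf e_\nu\in\mathbb R . \tag{21}$$
Letting $z\to0$ on a fixed network also shows that $T(\mu,\bar L)=I$.

**Step 3: lower bounds on the margin.** Let all $|k_i-1|\le\delta$, where $\delta$ is below a sufficiently small constant. By continuity of eigenvalues, it suffices to prove that $I+\Delta T$ is invertible on the imaginary axis for all such $\Delta$.

Suppose instead that $d=-\Delta Td$ for some complex vector $d\ne0$. Equivalently,
$$d=\Delta'(I-T)d,\qquad \Delta'=\Delta(I+\Delta)^{-1},$$
where $\Delta'$ is real and diagonal with norm at most $2\delta$. By (19) and $T(\mu,\bar L)=I$, we must have $s=\mu+\mathrm iy$ for an imaginary-axis eigenvalue $\mu$ and $0<|y|\le y_0$. For $h=h(\mathrm iy)$,
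$$|h|\le|y|,\qquad |h-\mathrm iy|\le y^2,\qquad \operatorname{Re}h\ge y^2/5 .$$

Define $f_1,\dots,f_\nu$ by
$$(h+c_j\bar L)f_j=hd, \tag{22}$$
and put $\|f\|^2=\sum_j\|f_j\|^2$. Equation (21) gives $\|d\|\lesssim\delta(\|f\|+\|d\|)$. It follows that
$$\|d\|\lesssim\delta\|f\|,\qquad \Bigl\|d-\Delta'\sum_lr_lf_l\Bigr\|\lesssim\delta|y|\,\|f\| . \tag{23}$$
In particular, $f\ne0$.

Take the real part of the inner product of (22) with $f_j$, and substitute (23). The term $\mathrm iy\,r_j\langle\Delta'f_j,f_j\rangle$ is purely imaginary and drops out. This is where it matters that the errors are real constants. Put
$$Q=\bar L/|y|,\qquad \mathcal D=\sum_j\operatorname{Re}\langle Qf_j,f_j\rangle,\qquad \mathcal V=\sum_{j\ne l}\langle|f_j|,|f_l|\rangle .$$
By (9), $\mathcal D>0$. Summing over $j$ gives
$$y^2\|f\|^2+|y|\mathcal D\lesssim\delta|y|\mathcal V+\delta y^2\|f\|^2 .$$
For small $\delta$, we absorb the last term and obtain
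$$|y|\,\|f\|^2+\mathcal D\lesssim\delta\mathcal V . \tag{24}$$
If $\nu=1$, then $\mathcal V=0$, which is a contradiction. This proves (b).

Let $\nu\ge2$. Since $\mathcal V\lesssim\|f\|^2$, (24) gives $|y|\lesssim\delta$. By (22),
$$g_j:=\Bigl(Q+\frac{\mathrm i\operatorname{sgn}y}{c_j}\Bigr)f_j=\frac{hd+(\mathrm iy-h)f_j}{c_j|y|}, \tag{25}$$
so $\|g_j\|\lesssim\delta\|f\|$.

Apply Lemma 1 to each pair $f_j,f_l$, after complex conjugation if $y<0$. For small $\delta$, (10) gives $\|f\|^2\lesssim N\mathcal D$. Then (11) and (24) give
$$\mathcal D\lesssim\delta\mathcal V\lesssim\bigl(\delta N^{3/4}+\delta^3N^2\bigr)\mathcal D .$$
This is impossible if $\delta$ is a sufficiently small constant times $N^{-3/4}$. The lower bound in (a) follows.

**Step 4: the upper bound in (a).** Apply (21) to eigenvectors of $\bar L$ and take the scaling limit of Section 3. We obtain $q=0$ and
$$\varphi(x)=1-\sum_j\frac{r_jx}{x+c_j}.$$
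The poles are simple and the residues are real, so Step 4 of the proof of Theorem 1 applies. The number $\alpha=c'/(c-c')$ is a quadratic irrational. Remark 2 now gives the upper bound.

**Step 5: proof of (c).** We use two known facts.

First, for the gains in question, $\dot x=Ax+B\sigma(Kx)$ is globally asymptotically stable. It has a positive definite, nonincreasing Lyapunov function $V$ that is a positive semidefinite quadratic form plus a nonnegative multiple of $\int_0^{Kx}\sigma$. This is the case of one agent and zero observer error in the proofs of [1, Theorems 1, 3, 5]. In particular, $A+BK$ is Hurwitz.

Second, if a locally Lipschitz system is globally asymptotically stable for zero input, then every bounded solution whose input tends to zero also tends to zero [10].

When all $k_i=1$, we have $d=0$, so the state of (17) and $\psi$ decay exponentially. The function $V$ is convex and positive definite, so it grows at least linearly at infinity. Its gradient grows at most linearly. Along
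$$\dot\chi_i=A\chi_i+B\sigma(K\chi_i)+\psi_i$$
we therefore have $\dot V\lesssim(1+V)|\psi_i|$. By Gronwall's inequality, $\chi_i$ is bounded. Hence $\chi_i\to0$, and the whole state tends to zero. ∎

## 5 MAS with Double-integrator Agents

In this section,
$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad K=-(\alpha_1\ \ \alpha_2),\quad \alpha_1,\alpha_2>0,$$
and $(A,C)$ is observable. In Protocol 1 we take $A_s=0$ and $\Gamma=\operatorname{diag}(1,\sqrt2)$.

### 5.1 Global synchronization with gain errors

On a smaller range of errors than in Theorem 2(a), convergence is global.

**Theorem 3.** *For double-integrator agents (1) with Protocol 1, there is $\gamma_2>0$ such that the origin is globally asymptotically stable on every network with $N$ agents whenever all $|k_i-1|\le\gamma_2/N$.*

*Proof of Theorem 3.* Put $\delta=\gamma_2/N\le1/2$. For small $\gamma_2$, local stability follows from Theorem 2.

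We first bound $T$. Let $d$ be any complex vector and $0<|y|\le y_0$. The real part of the inner product of (22) with $f_j$ gives
$$|y|\|f\|^2+\mathcal D\lesssim\|d\|\|f\| .$$
Thus $\|g_j\|\lesssim\|d\|$ by (25), and $\|f\|\lesssim N\|d\|$ by (10). With (19) and (21), this yields
$$\|T(s,\bar L)\|\lesssim N/(1+|s|)\qquad(s\in\mathrm i\mathbb R). \tag{26}$$

Next consider one agent, and drop its index. Write $\chi^{(1)},\chi^{(2)}$ and $\psi^{(1)},\psi^{(2)}$ for components. Define $\vartheta$ by $\alpha_2\dot\vartheta=\alpha_1(\psi^{(1)}-\vartheta)$ and $\vartheta(0)=0$. Put
$$v=\chi^{(2)}+\vartheta,\qquad w=\psi^{(2)}+\dot\vartheta .$$
With $\sigma=\sigma(u)$, we have
$$\dot u=-\alpha_1v-\alpha_2(\sigma+w),\qquad \dot v=\sigma+w .$$
The vector of all $w_i$ is a linear function of the state of the stable linear system formed by (17) and the $\vartheta_i$. Its transfer function from $d$ is
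$$\frac{s^2+\alpha_2s+\alpha_1}{\alpha_2s+\alpha_1}\,T(s,\bar L).$$
By (26) and Parseval's identity, there is a finite $M_0$, depending on the network and the initial state, such that
$$\int_0^t\|w\|^2\lesssim M_0+N^2\int_0^t\|d\|^2\qquad(t\ge0). \tag{27}$$

Let $\mathbb I$ be the indicator of $|u|<2$, and set
$$V=1+\int_0^u\sigma+\frac{\alpha_1v^2}2,\qquad U=\log V+\epsilon\,\frac{\sigma(u/2)\,v}V,\qquad Y=(\sigma^2+\mathbb Iv^2)^{1/2}.$$
The function $U$ is locally Lipschitz, bounded below and radially unbounded. We have $\dot V=-\alpha_2\sigma^2+(\alpha_1v-\alpha_2\sigma)w$ and, almost everywhere,
$$V\dot U=\Bigl(1-\epsilon\frac{\sigma(u/2)v}V\Bigr)\dot V+\epsilon\Bigl(\tfrac12\mathbb Iv\dot u+\sigma(u/2)(\sigma+w)\Bigr).$$
For small $\epsilon>0$, the first factor lies in $[1/2,3/2]$. The terms not containing $w$ are then at most
$$-\tfrac12\alpha_2\sigma^2-\tfrac12\epsilon\alpha_1\mathbb Iv^2+\tfrac12\epsilon\alpha_2\mathbb I|v\sigma|+\epsilon\sigma^2 .$$
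Fix $\epsilon$ so small that this is at most $-2\gamma Y^2$ for some $\gamma>0$.

The remaining terms are $O((|\sigma|+|v|)|w|)$. Considering $|u|<2$ and $|u|\ge2$ separately shows that $|\sigma|+|v|\lesssim Y\sqrt V$. Young's inequality now gives
$$\dot U+\gamma Y^2/V\lesssim w^2 . \tag{28}$$

If $|u|\ge2$, then $d=0$. If $|u|<2$, then $|d|\le2\delta|\sigma|$ and $\sigma^2V\lesssim\sigma^2+v^2$. In both cases,
$$d^2\lesssim\delta^2Y^2/V .$$
Sum (28) over the agents with weights $p_i$, integrate, and use (27). If $\gamma_2=N\delta$ is small enough, the term containing $d$ is absorbed. Every $U_i$ is then bounded, and $d$ is square integrable.

Consequently, the state of (17) and $\vartheta$ tend to zero, and $\chi$ is bounded. As in Step 5 of the proof of Theorem 2, $\chi\to0$. ∎

### 5.2 The margin of the original protocols

For comparison, we bound the margin of the designs in [1].

**Theorem 4.** *For single-input double integrators, Protocols 3 and 4 of [1] satisfy*
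$$\delta^*(N)\le\sin^2\frac{\pi}{N-1}\qquad(N\ge4)$$
*for every choice of their design parameters.*

*Proof of Theorem 4.* Formula (18) holds with $\Phi=I$, and with $\tilde B=B$ for full-state coupling. Thus (20) holds with $h=z$ and $W=I-J$. Its scaling limit has $q=0$ and
$$\varphi(x)=\frac{2x+1}{(x+1)^2}.$$
Let $\pi/(N-1)<\beta<\theta<\pi/2$, and take $\Delta=-\sin^2\theta\,I$. The function $1-\sin^2\theta\,\varphi(x)$ vanishes at $x=-e^{\mathrm i\theta}\cos\theta$.

By (4), a ring of $N-1$ agents can have the eigenvalue $\lambda=\mathrm ie^{-\mathrm i\beta}$. Then
$$\operatorname{Re}(\lambda x)=\cos\theta\sin(\theta-\beta)>0 .$$
By (6), $\delta^*(N)\le\sin^2\theta$. Let $\theta\downarrow\pi/(N-1)$. ∎

**Remark 3.** For double integrators, we do not determine the optimal exponent for *global* stability. Theorems 1 and 3 place it between $3/4$ and $1$. The destabilizing networks above use small weights, which the graph class of [1] allows. Multi-input agents are not covered.

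## 6 Example

Take the double integrator of [1, Example 1], with $C=(1\ \ 0)$, $F=(1\ \ 2)^T$ and $K=(-10\ \ {-2})$. The following designs differ only in the coupling term $\psi_i$.

| Coupling term $\psi_i$ | Local margin $\delta^*(N)$ | Proved in |
|---|---|---|
| $\varepsilon_i$, as in [1] | at most $\sin^2(\pi/(N-1))$ | Theorem 4 |
| $\operatorname{diag}(1,2)(2\varepsilon_i-\eta_i)$ | $O(1/N)$ | Remark 2 |
| $\operatorname{diag}(1,\sqrt2)(2\varepsilon_i-\eta_i)$ | $\Theta(N^{-3/4})$ | Theorem 2 |

For the first design, $\sin^2(\pi/32)<0.01$. A one percent loss of actuator gain therefore destabilizes a suitably weighted network of $33$ agents, whichever $\rho$ is chosen.

For the second design, Steps 1 and 2 of the proof of Theorem 2 remain valid, since they use only that the $c_j$ are positive and distinct. They give $\alpha=1$, so the two waves resonate on plain rings.

For the third design, $\alpha=1+\sqrt2$. The networks of Section 3 are built from the convergents $b/m=12/5,\ 29/12,\ 70/29,\dots$ and have $m^4+1$ agents. By Theorem 2, they are the worst networks of their size, up to a constant factor in the gain error.
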